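\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rr}{\mathbb R}
\newcommand{\calL}{\mathcal L}
\newcommand{\calE}{\mathcal E}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dual}[1]{\|#1\|_\star^{\diamond}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Self-concordant smoothing in proximal quasi-Newton algorithms:\\ counterexamples and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

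\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence analysis of Adeoye and Bemporad for \texttt{Prox-N-SCORE} and \texttt{Prox-GGN-SCORE}. Its main result, a local error estimate, is false as stated. A one-dimensional quadratic problem refutes it for both algorithms, and also refutes the accompanying global theorem. The cause is that the Newton step and the proximal step use different metrics, so the minimizer need not be a fixed point. We give a short, self-contained proof of a corrected estimate. For the unchanged algorithms, it contains an explicit extra term and a different damping factor. When the metrics are matched and the step length is constant, it becomes the original inequality with the original constants. The proof needs only nonexpansiveness of the proximal operator and the definition of self-concordance.
\end{abstract}

\noindent\textbf{2020 AMS Subject Classification:} 65K05; 90C25; 49M15

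\section{Introduction}
This paper concerns the composite problem
\begin{equation}
\min_{x\in\rr^n}\ \calL(x)\coloneqq f(x)+g(x),
\end{equation}
with $f$ smooth and convex, and $g$ proper, closed and convex. Adeoye and Bemporad \cite{AB} add a self-concordant approximation $g_s$ of $g$ to the objective and pass to
\begin{equation}\label{eq:Ls}
\min_{x\in\rr^n}\ \calL_s(x)\coloneqq q(x)+g(x),\qquad q\coloneqq f+g_s .
\end{equation}
Their algorithms take a damped Newton or generalized Gauss--Newton (GGN) step on $q$, followed by a proximal step on $g$ in the metric $\nabla^2g_s$. We take their main theorem to be the local estimate for \texttt{Prox-N-SCORE}, recalled in \eqref{eq:claim} below. We also treat its GGN version and their global theorem.\footnote{All three are in Section 6 of the arXiv version of \cite{AB} that carries the title in our bibliography. We have not compared that text with the journal version.}

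\emph{These theorems cannot be proved at full strength, because they are false.} We therefore give counterexamples, followed by short proofs of corrected statements.

The closest correct results concern proximal Newton methods with a single metric. Lee, Sun and Saunders \cite{LSS} obtain local quadratic convergence from nonexpansiveness and a Taylor expansion. Self-concordant and generalized self-concordant objectives are treated in \cite{TKC,ST}. The danger of using two metrics is known from projected Newton methods \cite{Ber,GB}; see also \cite{WX}. For penalized least squares, Savanier, Chouzenoux, Pesquet and Riddell \cite{SCPR} analyze such \emph{unmatched} proximal gradient iterations and characterize their limit. We borrow their terminology. We know of no earlier correction of \cite{AB}.

Our argument rests on three observations.
\begin{enumerate}
\item The argument of \cite{LSS} works with two metrics if $x_{k+1}$ is compared with the \emph{image} of the minimizer $x^\star$ under the $k$-th step. This replaces the cost-approximation operators, gradient consistency and extended second-order differentiability used in \cite{AB}.
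\item That image is $x^\star$ when the metrics are matched. For \texttt{Prox-N-SCORE} it differs from $x^\star$ whenever $g$ has a nonzero gradient there.
\item The hypotheses make $\nabla^2q(x^\star)$ strictly larger than $\nabla^2g_s(x^\star)$. This gap pays for every change of local norm. We thus reach the constants of \cite{AB} without the estimates for generalized self-concordant functions that it imports from \cite{ST}.
\end{enumerate}

\paragraph*{Paper organization.} Section~\ref{sec:not} fixes notation, and Section~\ref{sec:sc} recalls the smoothing framework. Section~\ref{sec:scheme} gives the algorithms, the claims made for them and the counterexamples. Section~\ref{sec:conv} proves the corrected results, of which Theorem~\ref{thm:N} is the main one. Section~\ref{sec:end} concludes.

\section{Notation and preliminaries}\label{sec:not}
The Euclidean and spectral norms are written $\norm{\cdot}$. For a symmetric matrix $Q\succ0$, put $\norm{u}_Q\coloneqq\langle Qu,u\rangle^{1/2}$. Let $\Gamma_0(\rr^n)$ be the class of proper, lower semicontinuous convex functions. For $g\in\Gamma_0(\rr^n)$, the subdifferential $\partial g$ is monotone and has a closed graph. For $a>0$, define
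\[
\prox^Q_{ag}(z)\coloneqq\argmin_p\Big\{g(p)+\frac1{2a}\norm{p-z}_Q^2\Big\}.
\]
The optimality condition for this problem is
\begin{equation}\label{eq:opt}
p=\prox^Q_{ag}(z)\iff Q(z-p)\in a\,\partial g(p).
\end{equation}
For two such pairs $(z,p)$ and $(z',p')$, monotonicity gives $\norm{p-p'}_Q^2\le\langle Q(z-z'),p-p'\rangle$. Hence
\begin{equation}\label{eq:ne}
\norm{\prox^Q_{ag}(z)-\prox^Q_{ag}(z')}_Q\le\norm{z-z'}_Q .
\end{equation}

\section{Self-concordant regularization}\label{sec:sc}
As in the convergence analysis of \cite{AB}, we take $2\le\nu\le3$.

\begin{definition}[Self-concordant smoothing \cite{AB,ST}]
A family of convex $\mathcal C^3$ functions $g_s(\cdot\,;\mu)\colon\rr^n\to\rr$, $\mu>0$, is a self-concordant smoothing of $g$ if it epi-converges to $g$ as $\mu\downarrow0$ and each member satisfies, for some $M_g\ge0$,
\begin{equation}\label{eq:gsc}
|\langle\nabla^3g_s(x)[v]u,u\rangle|\le M_g\norm{u}_x^2\norm{v}_x^{\nu-2}\norm{v}^{3-\nu}\qquad\text{for all }x,u,v\in\rr^n.
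\end{equation}
Here $\norm{u}_x\coloneqq\langle\nabla^2g_s(x)u,u\rangle^{1/2}$.
\end{definition}

The parameter $\mu$ is fixed during the iterations. In all our examples $g_s\to g$ locally uniformly, which implies epi-convergence.

The statements of \cite{AB} involve three functions from \cite{ST}. Put $\sigma_x(v)\coloneqq M_g\norm{v}_x^{\nu-2}\norm{v}^{3-\nu}$. For $\nu=2$, they are
\[
d_2(x,y)=\sigma_x(y-x),\qquad \omega_2(\tau)=\int_0^1(1-s)e^{s\tau}\,ds,\qquad R_2(\tau)=\Big(\frac32+\frac\tau3\Big)e^\tau .
\]
For $\nu>2$, with $\tau<1$ and $p=(4-\nu)/(\nu-2)$, they are
\[
d_\nu(x,y)=\frac{\nu-2}{2}\,\sigma_x(y-x),\quad
\omega_\nu(\tau)=\int_0^1\frac{(1-s)\,ds}{(1-s\tau)^{p+1}},\quad
R_\nu(\tau)=\frac{(1-\tau)^{-p}-1-p\tau}{p\tau^2},
\]
where $R_\nu(0)$ is defined by continuity. Thus $\omega_\nu$ is positive and strictly increasing, with $\omega_\nu(0)=\frac12$. On $[0,1)$ we have $R_2\ge\frac32$, and for $\nu>2$ the binomial series gives $R_\nu\ge(p+1)/2=1/(\nu-2)$. In both cases,
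\begin{equation}\label{eq:R}
R_\nu(d_\nu(x,y))\,d_\nu(x,y)\ge\tfrac12\sigma_x(y-x)\qquad\text{if }d_\nu(x,y)<1 .
\end{equation}

\section{A proximal quasi-Newton scheme}\label{sec:scheme}
The assumptions of \cite{AB} are the following.
\begin{enumerate}[label=\textbf{P.\arabic*},leftmargin=*]
\item $f$ is convex and $\mathcal C^2$, and $\nabla^2f$ is $L_f$-Lipschitz.
\item At a minimizer $x^\star$ of \eqref{eq:Ls}, $\rho_1I\preceq\nabla^2f(x^\star)\preceq L_1I$ and $\rho_2I\preceq\nabla^2g_s(x^\star)\preceq L_2I$, with $\rho_1,\rho_2>0$.
\item $g\in\Gamma_0(\rr^n)$.
\item $g_s$ is a self-concordant smoothing of $g$.
\end{enumerate}
Write $D\coloneqq\nabla^2g_s$ and $H\coloneqq\nabla^2q$. Subscripts $k$ and $\star$ denote evaluation at $x_k$ and $x^\star$. The algorithms invert $D$, so we take $D\succ0$ throughout; near $x^\star$ this follows from P.2. We set
\[
e_k\coloneqq x_k-x^\star,\qquad \norm{u}_\star\coloneqq\norm{u}_{D_\star},\qquad \dual{v}\coloneqq\norm{v}_{D_\star^{-1}},\qquad \calE_r\coloneqq\{x:\norm{x-x^\star}_\star\le r\}.
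\]
By P.2, $\dual{v}\le\norm{v}/\sqrt{\rho_2}$.

\subsection{Variable metric and step length}
Let $B(x)\succeq D(x)$ be a symmetric matrix that depends continuously on $x$. The \emph{Newton} choice is $B=H$. For $f(x)=\sum_i\ell_i(\hat y_i(x))$, the \emph{GGN} choice is
\[
B=D+\sum_i\ell_i''(\hat y_i)\,\nabla\hat y_i\nabla\hat y_i^\top .
\]
In that case we assume that $\ell_i$ and $\hat y_i$ are $\mathcal C^2$ and that the losses $\ell_i$ are convex, so that $B$ has the required properties. We study the iteration
\begin{equation}\label{eq:scheme}
x_{k+1}=S_k(x_k),\qquad S_k(y)\coloneqq\prox^{Q_k}_{a_kg}\big(y-t_kB_k^{-1}\nabla q(y)\big),
\end{equation}
where $D_k\preceq Q_k\preceq B_k$, $a_k>0$ and $0<t_k\le1$. Fix $\alpha\in(0,1]$ and put
\[
\eta_k\coloneqq\norm{\nabla g_s(x_k)}_{D_k^{-1}},\qquad \hat\lambda_k\coloneqq1+M_g\eta_k .
\]
Two instances of \eqref{eq:scheme} matter here.
\begin{enumerate}
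\item The \emph{SCORE scheme} has $Q_k=D_k$, $a_k=\alpha$ and $t_k=\alpha/\hat\lambda_k$. The two choices of $B$ give \texttt{Prox-N-SCORE} and \texttt{Prox-GGN-SCORE}.
\item The \emph{matched scheme} has $Q_k=B_k$ and $a_k=t_k$, with either $t_k\equiv\alpha$ or $t_k=\alpha/\hat\lambda_k$. This is the usual proximal Newton-type step along the proximal arc \cite{LSS}.
\end{enumerate}

\subsection{The original claims and counterexamples}
The local theorems of \cite{AB} assume P.1--P.4 and $x_0\in\calE_r$, with the radius $r$ unspecified. They assert that if $d_k\coloneqq d_\nu(x^\star,x_k)<1$, then the SCORE scheme satisfies
\begin{equation}\label{eq:claim}
\norm{e_{k+1}}_\star\le\Theta_k(\lambda_k),\qquad
\Theta_k(\lambda)\coloneqq\vartheta(\lambda)\norm{e_k}+R_k\norm{e_k}_\star+\frac{L_f}{2\sqrt{\rho_2}}\norm{e_k}^2 .
\end{equation}
Here $R_k\coloneqq R_\nu(d_k)d_k$, $\lambda_k\coloneqq1+M_g\omega_\nu(-d_k)\norm{e_k}_{x_k}$, and\footnote{The Newton statement in \cite{AB} has an undefined $\rho$ in the denominator. Its proof shows that $\rho_2$ is meant.}
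\[
\vartheta(\lambda)\coloneqq\frac{(L_1+L_2)(\lambda-\alpha)}{\lambda\sqrt{\rho_2}}\quad\text{(Newton)},\qquad
\vartheta(\lambda)\coloneqq\frac{\lambda(L_1+L_2)(\lambda-\alpha)+\tilde\beta}{\sqrt{\rho_2}}\quad\text{(GGN)}.
\]
The constant $\tilde\beta>0$ serves as an upper bound for $\norm{B_\star-H_\star}$. The GGN theorem also assumes that the Jacobian of $(\hat y,g_s)$ is uniformly injective near $x^\star$.

The global claim assumes P.1, P.3, P.4 and $\omega_\nu(d_\nu(x_{k+1},x_k))\le\frac12$ for all $k$. It asserts that $\calL(x_k)$ is nonincreasing, and that a limit point $\bar x$ is stationary for $\calL$ if it satisfies an optimality relation. Evaluated at $\bar x$, that relation reads
\begin{equation}\label{eq:side}
B(\bar x)\bar x-\nabla q(\bar x)\in D(\bar x)\bar x+\partial g(\bar x).
\end{equation}

\begin{example}[All three theorems fail]\label{ex:quad}
Let $n=1$, $f(x)=\frac12(x+6)^2$ and $g(x)=(x-6)^2$. Let $g_s(x;\mu)=(x-6)^2/(1+2\mu)$ be the Moreau envelope of $g$, and take $\mu=\frac12$ and $\alpha=1$. Then P.1--P.4 hold with $M_g=L_f=0$ and $\rho_i=L_i=1$. We have $q(x)=x^2+36$, $D=1$ and $t_k=1$. The minimizer of $\calL_s$ is $x^\star=3$, and that of $\calL$ is $2$. The Newton step sends every point to $0$, so
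\[
x_{k+1}=\argmin_p\{(p-6)^2+\tfrac12p^2\}=4\qquad\text{for every }x_k .
\]
Since $\lambda_k=1$ and $R_k=0$, the Newton estimate \eqref{eq:claim} reads $1\le0$, for every $x_0$ and every $k$.

With $\hat y(x)=x$ and $\ell=f$, the Jacobian condition holds and the GGN iteration is the same. For $x_0=3$ and $k=0$, its estimate also reads $1\le0$, whatever $\tilde\beta$ is.

Finally, $d_\nu\equiv0$, and \eqref{eq:side} holds at $\bar x=4$ because $8-8=4-4$. Yet $\calL'(4)=6$. Moreover, the step from $x_0=2$ raises $\calL$ from $48$ to $54$.
\end{example}

The failure of the local estimate does not depend on these particular data.

\begin{proposition}\label{prop:fail}
Assume P.1--P.4, and let $g$ be differentiable at $x^\star$ with $\nabla g(x^\star)\ne0$. Then \texttt{Prox-N-SCORE} violates \eqref{eq:claim} at $k=0$ for every $x_0$ close enough to $x^\star$, and none of its sequences converges to $x^\star$.
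\end{proposition}
\begin{proof}
Note that $\Theta_0(\lambda_0)\to0$ as $x_0\to x^\star$. So if either assertion failed, there would be points tending to $x^\star$ whose successors also tend to $x^\star$. Passing to the limit in \eqref{eq:opt} gives
\[
-\theta D_\star H_\star^{-1}\nabla q(x^\star)=\nabla g(x^\star)\qquad\text{for some }\theta\in(0,1].
\]
Since $\nabla q(x^\star)=-\nabla g(x^\star)$, the nonzero vector $u=H_\star^{-1}\nabla g(x^\star)$ satisfies $H_\star u=\theta D_\star u$. This contradicts $H_\star\succ D_\star\succ0$.
\end{proof}

\begin{example}[The $\ell_1$ penalty]\label{ex:l1}
Let $f(x)=\frac12(x-2)^2$, $g(x)=|x|$ and $g_s(x)=\sqrt{\mu^2+x^2}-\mu$, the smoothing used in the experiments of \cite{AB}. Since $|g_s'''|/g_s''=3|x|/(\mu^2+x^2)$, \eqref{eq:gsc} holds with $\nu=2$ and $M_g=3/(2\mu)$. The right derivative of $\calL_s$ at $0$ is $-1$, so $x^\star>0$. Proposition~\ref{prop:fail} applies for every $\mu$ and $\alpha$.
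\end{example}

\begin{example}[Another reading of the global claim]
The global claim remains false if \eqref{eq:side} is read as optimality for $\calL_s$. Let $f(x)=\frac12(x-\frac54)^2$, $g(x)=\max\{x,0\}$ and $g_s(x)=\mu\log(1+e^{x/\mu})$, so that $\nu=2$ and $M_g=1/\mu$. Then $-q'(0)=\frac34\in[0,1]=\partial g(0)$. Hence $0$ minimizes $\calL_s$ and satisfies \eqref{eq:side}. By \eqref{eq:opt}, \texttt{Prox-N-SCORE} started at $0$ stays there. However, $-f'(0)=\frac54\notin\partial g(0)$.
\end{example}

\section{Convergence analysis}\label{sec:conv}
All our local results come from the following lemma, which adapts the argument of \cite[Section 3.2]{LSS} to two metrics.

\begin{lemma}\label{lem:step}
The iteration \eqref{eq:scheme} satisfies
\[
\norm{x_{k+1}-S_k(x^\star)}_{Q_k}\le\norm{w_k}_{B_k^{-1}},\qquad
w_k\coloneqq B_ke_k-t_k\big(\nabla q(x_k)-\nabla q(x^\star)\big).
\]
For the matched scheme, $S_k(x^\star)=x^\star$.
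\end{lemma}
\begin{proof}
The arguments of the proximal operator in $S_k(x_k)$ and $S_k(x^\star)$ differ by $B_k^{-1}w_k$. Apply \eqref{eq:ne} and $Q_k\preceq B_k$. For the matched scheme, \eqref{eq:opt} turns $S_k(x^\star)=x^\star$ into $-\nabla q(x^\star)\in\partial g(x^\star)$, which holds because $x^\star$ minimizes $\calL_s$.
\end{proof}

\paragraph*{Global convergence.}
The hypothesis $\omega_\nu(d_\nu(x_{k+1},x_k))\le\frac12$ forces $M_g=0$ or $x_{k+1}=x_k$. We replace it by the usual majorization condition, match the metrics, and draw the conclusion for $\calL_s$. The argument is classical (cf.\ \cite{BT,CPR}) and is not needed for the local results.

\begin{theorem}\label{thm:glob}
Assume P.1, P.3 and P.4. Let the steps $\delta_k\coloneqq x_{k+1}-x_k$ of the matched scheme satisfy
\begin{equation}\label{eq:maj}
q(x_{k+1})\le q(x_k)+\langle\nabla q(x_k),\delta_k\rangle+\frac1{2t_k}\norm{\delta_k}_{B_k}^2\qquad\text{for all }k.
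\end{equation}
Then $\calL_s(x_{k+1})\le\calL_s(x_k)-\norm{\delta_k}_{B_k}^2/(2t_k)$, and every limit point of $\{x_k\}$ minimizes $\calL_s$.
\end{theorem}
\begin{proof}
By \eqref{eq:opt}, $v_k\coloneqq-\nabla q(x_k)-B_k\delta_k/t_k\in\partial g(x_{k+1})$. Thus $g(x_{k+1})\le g(x_k)+\langle v_k,\delta_k\rangle$, and adding \eqref{eq:maj} gives the decrease.

Let $x_{k_j}\to\bar x$. By lower semicontinuity, the nonincreasing sequence $\calL_s(x_k)$ is bounded below by $\calL_s(\bar x)$. Hence $\norm{\delta_k}_{B_k}^2/t_k\to0$. By continuity, $B_{k_j}/t_{k_j}$ has a positive definite limit, so $\delta_{k_j}\to0$ and $v_{k_j}\to-\nabla q(\bar x)$. Since the graph of $\partial g$ is closed, $-\nabla q(\bar x)\in\partial g(\bar x)$.
\end{proof}

\paragraph*{How to choose $\alpha$.}
If $\nabla q$ is $L$-Lipschitz and $B_k\succeq mI$ with $m>0$, then \eqref{eq:maj} holds for $\alpha\le\min\{1,m/L\}$, because $B_k/t_k\succeq LI$. The local estimates below allow every $\alpha\in(0,1]$.

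\paragraph*{Local convergence.}
We now prove the corrected main theorem. It covers the SCORE scheme and the matched scheme at once.

\begin{theorem}\label{thm:N}
Assume P.1--P.4 and let $B=H$. There is $r>0$ such that every step \eqref{eq:scheme} from a point $x_k\in\calE_r$ satisfies
\begin{equation}\label{eq:main}
\norm{x_{k+1}-S_k(x^\star)}_\star\le\frac{(L_1+L_2)(1-t_k)}{\sqrt{\rho_2}}\norm{e_k}+R_k\norm{e_k}_\star+\frac{L_f}{2\sqrt{\rho_2}}\norm{e_k}^2 .
\end{equation}
\end{theorem}
\begin{proof}
By P.2, $H_\star\succ D_\star$, so we can fix $c>1$ with $H_\star\succ c^8D_\star$. By continuity, there is $r>0$ such that every $y\in\calE_r$ satisfies $d_\nu(x^\star,y)<1$ and
\begin{equation}\label{eq:nbhd}
c^{-2}D_\star\preceq D(y)\preceq c^2D_\star,\qquad H(y)\succeq c^8D_\star,\qquad\norm{H(y)}\le c^3(L_1+L_2).
\end{equation}
Write $e=e_k$, $\sigma=\sigma_{x^\star}(e)$ and $y_s=x^\star+se$. Since $Q_k\succeq D_k$, Lemma~\ref{lem:step} and \eqref{eq:nbhd} give
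\begin{equation}\label{eq:gain}
\norm{x_{k+1}-S_k(x^\star)}_\star\le c\,\norm{w_k}_{H_k^{-1}}\le c^{-3}\dual{w_k},
\end{equation}
where
\[
w_k=(1-t_k)H_ke+t_k\int_0^1\big(H(x_k)-H(y_s)\big)e\,ds .
\]
Recalling that $H=\nabla^2f+D$, we bound the three parts of $w_k$ by
\begin{align*}
\dual{H_ke}&\le c^3(L_1+L_2)\norm{e}/\sqrt{\rho_2},\\
\dual{(\nabla^2f(x_k)-\nabla^2f(y_s))e}&\le(1-s)L_f\norm{e}^2/\sqrt{\rho_2},\\
\dual{(D(x_k)-D(y_s))e}&\le(1-s)\,c^3\sigma\norm{e}_\star .
\end{align*}
The first two bounds follow from \eqref{eq:nbhd} and P.1. For the third, consider the symmetric matrix $A=D(x_k)-D(y_s)=\int_s^1\nabla^3g_s(y_\tau)[e]\,d\tau$. By \eqref{eq:gsc} and \eqref{eq:nbhd}, $|\langle Au,u\rangle|\le(1-s)c^\nu\sigma\norm{u}_\star^2$ for all $u$. Hence $\norm{D_\star^{-1/2}AD_\star^{-1/2}}\le(1-s)c^3\sigma$, as required.

Insert the three bounds into \eqref{eq:gain} and use $t_k\le1$ and $\int_0^1(1-s)\,ds=\frac12$. Since $\sigma/2\le R_k$ by \eqref{eq:R}, we obtain \eqref{eq:main}.
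\end{proof}

The GGN version needs no injectivity of the Jacobian. It uses instead our standing assumption that $B$ is continuous and $B\succeq D$.

\begin{theorem}\label{thm:G}
Assume P.1--P.4 and let $\tilde\beta>\norm{B_\star-H_\star}$. There is $r>0$ such that every step \eqref{eq:scheme} from a point $x_k\in\calE_r$ satisfies $d_k<1$ and
\[
\norm{x_{k+1}-S_k(x^\star)}_\star\le\frac{(L_1+L_2)(1-t_k)+\tilde\beta}{\sqrt{\rho_2}}\norm{e_k}.
\]
\end{theorem}
\begin{proof}
Let $x_k\to x^\star$; the error terms below are uniform in $t_k$, $a_k$ and $Q_k$. Since $D_k\preceq Q_k\preceq B_k$ and $D_k\to D_\star$, Lemma~\ref{lem:step} bounds the left side by $(1+o(1))\norm{w_k}/\sqrt{\rho_2}$. Moreover,
\begin{equation}\label{eq:lin}
w_k=(1-t_k)H_\star e_k+(B_\star-H_\star)e_k+o(\norm{e_k}).
\end{equation}
We have $\norm{H_\star}\le L_1+L_2$, and the gap $\tilde\beta-\norm{B_\star-H_\star}>0$ absorbs the error terms.
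\end{proof}

In the two corollaries, we assume P.1--P.4. We take $r$ from Theorem~\ref{thm:N} in the Newton case, and $\tilde\beta$ and $r$ from Theorem~\ref{thm:G} in the GGN case. If $\lambda\ge1$ and $t_k\ge\alpha/\lambda$, then $1-t_k\le(\lambda-\alpha)/\lambda\le\lambda(\lambda-\alpha)$. In both cases, therefore,
\begin{equation}\label{eq:both}
\norm{x_{k+1}-S_k(x^\star)}_\star\le\Theta_k(\lambda)\qquad\text{if }x_k\in\calE_r,\ \lambda\ge1,\ t_k\ge\alpha/\lambda .
\end{equation}

\begin{corollary}[The unchanged algorithms]\label{cor:score}
Put $\varepsilon_k\coloneqq\norm{S_k(x^\star)-x^\star}_\star$. Whenever $x_k\in\calE_r$, \texttt{Prox-N-SCORE} and \texttt{Prox-GGN-SCORE} satisfy
\[
\varepsilon_k-\Theta_k(\hat\lambda_k)\le\norm{e_{k+1}}_\star\le\varepsilon_k+\Theta_k(\hat\lambda_k).
\]
\end{corollary}
\begin{proof}
Use \eqref{eq:both} with $\lambda=\hat\lambda_k$ and the triangle inequality.
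\end{proof}

In Example~\ref{ex:quad}, both Newton bounds are equalities, with $\varepsilon_k=1$.

\begin{corollary}[The original inequality]\label{cor:match}
Whenever $x_k\in\calE_r$, the matched scheme with $t_k\equiv\alpha$ satisfies \eqref{eq:claim} exactly as written. With $t_k=\alpha/\hat\lambda_k$, it satisfies \eqref{eq:claim} with $\hat\lambda_k$ in place of $\lambda_k$.

Suppose also that $\alpha H_\star\prec2B_\star$, which is automatic in the Newton case. Then, under either step rule and for $x_0$ close enough to $x^\star$, the iterates stay in $\calE_r$ and converge to $x^\star$ at least linearly. In the Newton case with $t_k\equiv1$, they converge quadratically.
\end{corollary}
\begin{proof}
Since $S_k(x^\star)=x^\star$, the estimates are \eqref{eq:both} with $\lambda=\lambda_k$ and $\lambda=\hat\lambda_k$, respectively. For $x_k$ near $x^\star$, the step length lies in a fixed interval $[\underline t,\alpha]$ with $\underline t>0$. Lemma~\ref{lem:step} and \eqref{eq:lin} give, as $x_k\to x^\star$,
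\[
\norm{e_{k+1}}_{B_\star}\le(\gamma+o(1))\norm{e_k}_{B_\star},\qquad
\gamma\coloneqq\max_{\underline t\le t\le\alpha}\norm{I-tB_\star^{-1/2}H_\star B_\star^{-1/2}}<1 .
\]
So a small $B_\star$-ball about $x^\star$, contained in $\calE_r$, is invariant, and in it each step multiplies the error by at most $(1+\gamma)/2$. For $t_k=1$, the right side of \eqref{eq:main} is $O(\norm{e_k}^2)$.
\end{proof}

\begin{remark}
The two corrections correspond to two steps of the proof in \cite{AB}. First, that proof treats $x^\star$ as a fixed point, which loses $\varepsilon_k$. Second, it bounds $1-t_k$ from above using a \emph{lower} bound on $\eta_k$, although $1-t_k$ increases with $\eta_k$.

Matching the metrics does not repair the second step. In Example~\ref{ex:l1}, take $\alpha=1$ and $t_k=1/\hat\lambda_k$. Near $x^\star$, the matched Newton step is $x_{k+1}=x_k-t_k(q'(x_k)+1)/q''(x_k)$. Thus $e_{k+1}=(1-t_\star)e_k+o(|e_k|)$, where $t_\star<1$ because $g_s'(x^\star)\ne0$. On the other hand, $\Theta_k(\lambda_k)=O(e_k^2)$. So with this step rule, $\hat\lambda_k$ cannot be replaced by $\lambda_k$.
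\end{remark}

\section{Conclusion}\label{sec:end}
The local estimate of \cite{AB} becomes true when the error is measured from $S_k(x^\star)$ and the actual damping factor is used. It then follows from one application of nonexpansiveness and one integration. Recovering the original inequality required a change of algorithm, and this has a cost: the matched proximal step uses a metric that is generally not diagonal. Its limit also solves \eqref{eq:Ls}, which counts the penalty roughly twice. For the data of Example~\ref{ex:quad}, the minimizer of $\calL_s$ tends to $18/5$ as $\mu\downarrow0$, whereas that of $\calL$ is $2$. Our results concern the stated iterations and theorems; we have not reexamined the numerical experiments of \cite{AB}.

\end{document}
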